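# Recovering the Noise-Free Behavior and the Switching Law of Switched Autoregressive Systems: Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Summary.** Moment corrections identify the coefficients of a switched autoregressive system under large measurement noise, but they do not reveal where or how often each mode is used. That information lies in the empirical distribution of the noise-free regressors. Estimating this distribution is a deconvolution problem, for which the general rate is logarithmic. We show that switched dynamics remove this barrier. For $n$ unknown linear submodels with stability rate $\rho$, arbitrary switching and arbitrary bounded inputs, the minimax Wasserstein error from $N$ samples is
$$\exp\Big(-\sqrt{\log(1/\rho)\log N/(n-1)}\Big)$$
up to a factor of order $\sqrt{\log N}$. If the trajectory rarely comes close to points where two submodels agree, the rate becomes polynomial, even for unknown Lipschitz nonlinear submodels. Its exponent is of order $1/\log\sigma$ at large noise level $\sigma$, and this order is optimal. Guarantees for submodels, mode statistics and switching regions follow.

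## 1 Introduction

A hybrid model consists of submodels and a law that selects among them. Both are needed for simulation and control [2,3].

For linear submodels, the hybrid decoupling polynomial of Vidal, Soatto, Ma and Sastry [4] eliminates the unknown mode. Hojjatinia, Lagoa and Dabbene [1] combined it with a correction based on the noise moments, which makes the coefficients accessible at any noise level. Related corrections are used to fit algebraic sets [6,7]. However, the last step of the algebraic method assigns each regressor to the nearest subspace, and this requires noise-free regressors. Under Gaussian noise, individual modes cannot be recovered reliably at all: changing one mode of a stable system changes the output by a square-summable amount (compare [12]).

Existing work on the remaining part of the model uses further structure. Transition probabilities are estimated in [5] for Markov switching, and a bias correction for piecewise affine output-error models is given in [8]. The joint optimization of modes and coefficients in [9] is evaluated numerically. For nonlinear submodels, rates are known when both states and modes are observed [10]. For parametric deterministic dynamics in noise, maximum likelihood is known to be consistent under suitable conditions [11].

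Under arbitrary switching, the natural target is the empirical distribution $\mu_N$ of the noise-free regressors. Its support traces the submodels, and its mass records how they are used. Without dynamics, the optimal Wasserstein rate for a bounded distribution in Gaussian noise is $\log\log N/\log N$ [13]. Nonparametric regression with Gaussian errors in the variables is also logarithmic [14]. To our knowledge, no faster rate was known under arbitrary hidden switching.

We prove three results, with $\lambda=\log(1/\rho)$.

1. For unknown linear submodels, $\mu_N$ can be estimated with error $O(\exp(-\sqrt{\lambda\log N/(n-1)}))$. No excitation, separation, dwell time or stationarity is assumed (Theorem 1).
2. Under a transversality condition, the error is $O(N^{-c/\log(2+\sigma)})$, even for unknown Lipschitz submodels whose graphs cross (Theorem 2).
3. The first rate is optimal up to a factor of order $\sqrt{\log N}$, and the order $1/\log\sigma$ in the second is optimal (Theorem 3).

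Both upper bounds apply the correction of [1] to polynomials in a window of about $\log N$ outputs. For Theorem 1, we divide an exponential by successive hybrid decoupling polynomials, and each division lowers its frequency. For Theorem 2, we construct an observer whose branch weights are polynomials in the noise-free output.

Several ingredients have precedents. Interpolation at the atoms of a mixture and moment-matching lower bounds are used in [13], and our selection steps follow the minimum distance principle [18]. The observer's accuracy variable resembles the zoom variable of quantized control [16]. Its signed weights resemble those of probabilistic error cancellation [17].

### 1.1 Paper Organization

Section 2 reviews the noise correction. Sections 3 and 4 treat linear and nonlinear submodels. Section 5 recovers the submodels and the switching law, Section 6 gives the lower bounds, and Section 7 concludes. The longer proofs are in the Appendix.

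### 1.2 Notation

The Euclidean norm is $|\cdot|$, and $\mathrm i=\sqrt{-1}$. The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $\int\psi\,d(\mu-\nu)$ over 1-Lipschitz $\psi$. Constants $c,C>0$ may change between occurrences and never depend on $N$.

## 2 Noise Correction of Polynomial Statistics: A Review

Let $y_k=x_k+\eta_k$ with $|x_k|\le1$. The $\eta_k$ are i.i.d., independent of the signal, and have known moments. Fix a degree $m$ and put
$$\sigma=(\mathrm E|\eta_k|^{2m})^{1/(2m)},\qquad \tau=4m(1+\sigma).$$
As in [1], define
$$H_0=1,\qquad H_j(y)=y^j-\sum_{l=1}^j\binom jl\,\mathrm E[\eta_k^l]\,H_{j-l}(y).$$
Then $\mathrm E H_j(x+\eta_k)=x^j$.

For a polynomial $P=\sum_a c_ax^a$ in several outputs, let $\|P\|=\sum_a|c_a|\tau^{|a|}$, where $|a|$ is the total degree. This norm is submultiplicative and bounds $|P|$ on the unit cube. The *corrected version* of $P$ replaces each power $x_k^j$ by $H_j(y_k)$.

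**Lemma 1.** *Consider $J$ known sequences of polynomials $(P_k)_{k\le N}$. Suppose each $P_k$ involves only $x_k,\dots,x_{k-W+1}$, has degree at most $m$ in each variable, and satisfies $\|P_k\|\le S$. Estimate $N^{-1}\sum_kP_k$ by averaging the corrected versions, with real and imaginary parts clipped at $\pm S\sqrt N$. The expected maximum of the $J$ errors is at most $CSW\log(2J)/\sqrt N$, with $C$ absolute.*

**Proof.** Condition on the signal. By induction, $H_j(y_k)$ has $L^2$ norm at most $\tau^j$ for $j\le m$, since
$$(1+\sigma)^j+\sum_{l\ge1}\binom jl\sigma^l\tau^{j-l}\le\big(\tfrac14+e^{1/4}-1\big)\tau^j\qquad(1\le j\le m).$$
By independence, the corrected $P_k$ is unbiased and has $L^2$ norm at most $S$. Clipping therefore adds bias at most $2S/\sqrt N$. Terms in the same residue class modulo $W$ are independent. Bernstein's maximal inequality [19] bounds the expected maximal deviation of each class sum by $CS\sqrt N\log(2J)$. Sum over the classes and divide by $N$. ∎

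## 3 Switched Systems with Linear Submodels

Consider the switched autoregressive (SAR) system
$$x_k=f_{\delta_k}(\varphi_k),\qquad \varphi_k=(x_{k-1},\dots,x_{k-n_a},u_k),\qquad y_k=x_k+\eta_k. \tag{1}$$
The known vector $u_k\in\mathbb R^q$ collects the input regressors, and the mode $\delta_k$ is hidden. Put $p=n_a+1$ and
$$s_k=(x_k,\dots,x_{k-n_a}),\qquad F_i(s,u)=\big(f_i(s_1,\dots,s_{n_a},u),\,s_1,\dots,s_{n_a}\big),$$
so that $s_k=F_{\delta_k}(s_{k-1},u_k)$.

**Assumption 1.** The constants $n\ge2$, $n_a\ge1$, $C_0\ge1$ and $\rho\in(0,1)$ are known.

- a. There are at most $n$ submodels, each $C_0$-Lipschitz on $\mathbb R^{n_a}\times[-1,1]^q$.
- b. Every composition $F_{i_l}(\cdot,v_l)\circ\dots\circ F_{i_1}(\cdot,v_1)$ with inputs $v_j\in[-1,1]^q$ is $C_0\rho^l$-Lipschitz.
- c. The initial outputs, the entries of $u_k$, and all values $f_i(\varphi_k)$ lie in $[-1,1]$.
- d. The noise is i.i.d., independent of the initial state, inputs and modes, and has known moments.

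For linear submodels, part b is exponential stability under arbitrary switching. Part c is a normalization. The modes may depend in any way on time, inputs and noise-free states.

### 3.1 Problem Statement and Preliminary Results

**Problem 1.** From $(u_k,y_k)_{k\le N}$, estimate the probability measure $\mu_N$ that gives mass $1/N$ to each regressor vector $(s_k,u_k)=(x_k,\varphi_k)$.

**Example 1.** Let $x_k=\rho x_{k-1}+\delta_ku_k$ with $\delta_k\in\{0,1\}$ and $u_k\neq0$. Then
$$e^{\mathrm i\omega x_k}=\Big[1+(x_k-\rho x_{k-1})\frac{e^{\mathrm i\omega u_k}-1}{u_k}\Big]e^{\mathrm i\rho\omega x_{k-1}}.$$
A linear factor has lowered the frequency from $\omega$ to $\rho\omega$. Its coefficient has modulus at most $\min(|\omega|,2/|u_k|)$. After about $\log|\omega|/\lambda$ steps the frequency is of order one. The accumulated factor is about $\exp(\log^2|\omega|/2\lambda)$ in the worst case, and is a power of $|\omega|$ if $|u_k|$ is bounded below. These are the regimes of Theorems 1 and 2.

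For the rest of this section, $f_i(\varphi)=\theta_i^\top\varphi$ and $m=2np$. Let $\Theta$ be the compact set of tuples $\theta=(\theta_1,\dots,\theta_n)$ satisfying Assumption 1.a–b, with repetitions allowed. For $\theta\in\Theta$, write $F_i(s,u)=A_is+(b_i^\top u,0,\dots,0)$ and
$$\Pi_{j,k}=\prod_{i\le j}(x_k-\theta_i^\top\varphi_k),\qquad 0\le j\le n.$$
Thus $\Pi_{n,k}$ is the hybrid decoupling polynomial. It vanishes when $\theta$ is the true model.

Newton's interpolation formula and the Hermite–Genocchi formula [15] give, for real $\xi,x,z_1,\dots,z_n$,
$$e^{\mathrm i\xi x}=\sum_{j=0}^n\frac{(\mathrm i\xi)^j}{j!}\prod_{i\le j}(x-z_i)\;\mathrm E_j\,e^{\mathrm i\xi Z_j}. \tag{2}$$
Here $Z_j$ is a convex combination of $z_1,\dots,z_{j+1}$, with $z_{n+1}=x$, and $\mathrm E_j$ averages over uniformly distributed weights. The nodes may coincide.

Apply (2) with $\xi=\omega_1$, $x=x_k$ and $z_i=\theta_i^\top\varphi_k$. For $e_k(\omega)=e^{\mathrm i\omega^\top s_k}$, we obtain the following identity, valid for every sequence $x$:
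$$e_k=\mathcal T_ke_{k-1}+\mathcal R_ke_k, \tag{3}$$
where
$$(\mathcal T_kG)(\omega)=\sum_{j=0}^{n-1}\frac{(\mathrm i\omega_1)^j}{j!}\,\Pi_{j,k}\;\mathrm E_j\big[e^{\mathrm i\omega_1\bar b^\top u_k}G(\bar A^\top\omega)\big],$$
$$(\mathcal R_kG)(\omega)=\frac{(\mathrm i\omega_1)^n}{n!}\,\Pi_{n,k}\;\mathrm E_n\big[e^{\mathrm i\omega_1\bar b^\top u_k}G(\tilde\omega)\big].$$
The bars denote combinations of the $A_i$ and $b_i$ with the weights of $Z_j$. The vector $\tilde\omega$ is defined by
$$\tilde\omega^\top s_k=\omega^\top s_k+\omega_1(Z_n-\bar b^\top u_k-x_k),$$
and satisfies $|\tilde\omega|\le(C_0+2)|\omega|$.

Let $D=\lceil\log N/\lambda\rceil$, and let $\mathcal T_k^{(l)}=\mathcal T_k\cdots\mathcal T_{k-l+1}$, with $\mathcal T_k^{(0)}$ the identity. For two models $\theta,\theta'\in\Theta$, define
$$Q_k^\theta=\mathcal T_k^{(D)}1,\qquad P_k^{\theta,\theta'}=Q_k^\theta+\sum_{l=0}^{D-1}\mathcal T_k^{(l)}\mathcal R_{k-l}\,Q_{k-l}^{\theta'}, \tag{4}$$
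where the displayed operators are those of $\theta$. For each $\omega$, these are polynomials in the outputs with known coefficients. The second one approximates $e_k$ if *either* model is correct.

**Lemma 2.** *Let $\Omega\ge2$ and $|\omega|\le\sqrt p\,\Omega$. The polynomial $P_k^{\theta,\theta'}(\omega)$ involves at most $2D+p$ consecutive outputs, has degree at most $m$ in each, and has norm at most*
$$S=CD^2\exp\Big(\frac{n-1}{2\lambda}\log^2\Omega+C\log\Omega\Big).$$
*If $\theta$ or $\theta'$ is within $1/N$ of the true model, then $|P_k^{\theta,\theta'}(\omega)-e_k(\omega)|\le S/N$ on the true trajectory.*

**Proof.** See Appendix.

### 3.2 Identification Algorithm

**Algorithm 1.** Set $\log\Omega=\sqrt{\lambda\log N/(n-1)}-C_*$, with $C_*$ a large constant. Let $\Theta_N\subset\Theta$ be a $1/N$-net of size at most $N^C$.

1. For all $\theta,\theta'\in\Theta_N$ and all $(\omega,\zeta)\in\frac\pi2\mathbb Z^{p+q}\cap[-\Omega,\Omega]^{p+q}$, use Lemma 1 to estimate
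$$\frac1N\sum_{k>2D+p}e^{\mathrm i\zeta^\top u_k}P_k^{\theta,\theta'}(\omega).$$
Call the estimate $Y(\theta,\theta',\omega,\zeta)$.
2. Choose $\theta\in\Theta_N$ and a probability measure $\hat\mu$ on $[-1,1]^{p+q}$ that minimize
$$\max_{\theta',\omega,\zeta}\Big|Y(\theta,\theta',\omega,\zeta)-\int e^{\mathrm i(\omega^\top s+\zeta^\top u)}d\hat\mu\Big|.$$

**Theorem 1.** *Let Assumption 1 hold with linear submodels, and let the noise have a finite moment of order $4np$. For every input and switching sequence, Algorithm 1 satisfies*
$$\mathrm E\,W_1(\hat\mu,\mu_N)\le C\exp\Big(-\sqrt{\frac{\lambda\log N}{n-1}}\Big),$$
*where $C$ depends only on $n,p,q,C_0,\rho$ and $\sigma$.*

**Proof.** See Appendix.

The bound decays faster than every power of $\log N$, and the noise level affects only the constant. The coefficients need not be identifiable.

## 4 Switched Systems with Nonlinear Submodels

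We now allow arbitrary submodels satisfying Assumption 1. Define the gap
$$\Delta_k=\min\Big\{1,\ \min_{i\ne j}|f_i(\varphi_k)-f_j(\varphi_k)|\Big\}.$$

**Assumption 2 (transversality).** There are known constants $\beta\in(0,1]$, $K_0$ and $T\in\mathbb N$, and a filtration $(\mathcal F_k)$ to which $(\Delta_k)$ is adapted, such that $\mathrm E[\Delta_k^{-\beta}\mid\mathcal F_{k-T}]\le K_0$ for $k>T$.

The assumption holds if the gaps are bounded below, and it also permits crossings. For example, take linear submodels with distinct coefficients on the newest input, and suppose this input has a bounded conditional density given the past. Then it holds with $\beta=1/2$ and $T=1$, for any causal switching rule.

### 4.1 An Observer with Polynomial Weights

Put $\alpha=\beta/(8nT)$, $h_0=2^{-1/\alpha}$ and $\kappa=3C_0\sqrt{np/M}$. The large integers $M$ and $m_0$ are fixed in the Appendix and do not depend on the noise. For $0<\Delta\le1$, define
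$$\Lambda(\Delta)=n(4/\Delta)^n,\qquad G(\Delta)=(1+\kappa\Lambda(\Delta))^8 .$$

Fix any candidate model $g=(g_1,\dots,g_{n'})$ with $n'\le n$. The observer's state is a pair $(z,h)\in[-2,2]^p\times(0,1]$, consisting of a guess for $s_k$ and a nominal squared error. At time $k$ it branches into new states. Each branch has a sign and a weight. The weight is a polynomial in $s=s_k$ that is nonnegative on $[-1,1]^p$.

**Reset.** For each $J\in\{0,\dots,m_0\}^p$, move to $z=(2J_j/m_0-1)_{j\le p}$ and $h=h_0$, with sign $+$ and weight
$$\prod_{j=1}^p\binom{m_0}{J_j}\Big(\frac{1+s_j}2\Big)^{J_j}\Big(\frac{1-s_j}2\Big)^{m_0-J_j}.$$

**Step from $(z,h)$.** Compute
$$\zeta_i=g_i(z_1,\dots,z_{n_a},u_k),\qquad z^i=(\zeta_i,z_1,\dots,z_{n_a}),$$
$$\hat\Delta=\min\{1,\min_{i\ne j}|\zeta_i-\zeta_j|\},\qquad h'=\rho\,G(\hat\Delta)\,h.$$
If $\hat\Delta=0$, or $\max_i|\zeta_i|>2$, or $h'>1$, perform a *forced* reset.

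Otherwise, let $\ell_i$ be the Lagrange basis polynomials for the nodes $\zeta_i$. Move to $(z^i,h')$ with sign $+$ and weight
$$w_i=\ell_i(s_1)^2v_i,\qquad v_i=\Big(1-\frac{|s-z^i|^2}{9p}\Big)^M .$$
To account for the remainder $w_0=1-\sum_{i\ge1}w_i$, add two branches with signs $\pm$ and weights
$$w_\pm=\frac{(w_0\pm t)^2}{4t},\qquad t=(\rho^{\alpha/2}-\rho^\alpha)h^\alpha .$$
Each of these two branches is followed, at the same time $k$, by a reset.

Since $w_+-w_-=w_0$, the signed weights at each step sum to one.

For a window length $L$, start with a reset at time $k-L$ and take $L$ steps. A path has a sign and a weight $w$, both obtained by multiplication, and a final state $(z,h)$ with $h\ge h_0\rho^L$. Define the *certificate*
$$\mathcal C_k(g)=\sum_{\text{paths}}w\,\Big(h^\alpha+\frac{|s_k-z|^2}{h}\Big).$$
It is a polynomial in the noise-free outputs, so Lemma 1 can estimate its time average.

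Let $[\cdot]$ denote rounding to a grid in $[-2,2]^p\times[-1,1]^q$ with error at most $h_0\rho^L$. Since $|s_k-z|\le h^\alpha+|s_k-z|^2/h$, every 1-Lipschitz $\psi$ satisfies
$$\Big|\psi(s_k,u_k)-\sum_{\text{paths}}\pm w\,\psi([z,u_k])\Big|\le2\,\mathcal C_k(g). \tag{5}$$
This holds for *every* candidate $g$, whether or not it is close to the truth.

**Lemma 3.** *Under Assumptions 1 and 2, there are choices of $M,m_0$, and constants $m,C,L_0$ independent of the noise, such that the following hold for $L\ge L_0$ and $k>L+p+T$.*

- *a. For every $g$, the path weights and $\mathcal C_k(g)$ have degree at most $m$ in each output. Both $\sum_{\rm paths}\|w\|$ and $\|\mathcal C_k(g)\|$ are at most $\tau^{CL}$.*
- *b. If $g$ has the true number of modes and $|g_i-f_i|\le\rho^{2L}$ on $[-2,2]^{n_a}\times[-1,1]^q$ for all $i$, then $\mathrm E\,\mathcal C_k(g)\le\rho^{\alpha L/4}$.*

**Proof.** See Appendix.

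### 4.2 Identification Algorithm

The admissible submodels are uniformly bounded and Lipschitz on the cube in Lemma 3.b. Hence there is a list $\mathcal G$ of candidates, with $\log|\mathcal G|\le C\rho^{-2L(p+q)}$, that contains such a $g$ for every admissible system.

**Algorithm 2.** Set $L=\lfloor c_*\log N/\log\tau\rfloor$, with $c_*$ a small constant. The sums below run over $k>L+p+T$.

1. Estimate $N^{-1}\sum_k\mathcal C_k(g)$ for each $g\in\mathcal G$ by Lemma 1. Let $\hat g$ minimize the estimate.
2. For $\hat g$ and each grid point $a$, estimate $N^{-1}\sum_k\sum_{\text{paths}:\,[z,u_k]=a}\pm w$ by Lemma 1. These estimates define a signed measure $\hat\nu$.
3. Return a probability measure $\hat\mu$ on $[-1,1]^{p+q}$ that minimizes $\sup_\psi|\int\psi\,d(\hat\mu-\hat\nu)|$, where $\psi$ is 1-Lipschitz and $\psi(0)=0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $m,c,C$, depending only on the constants in these assumptions and on $q$, such that if $\sigma=(\mathrm E|\eta_k|^{2m})^{1/(2m)}$ is finite, Algorithm 2 satisfies*
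$$\mathrm E\,W_1(\hat\mu,\mu_N)\le C\,N^{-c/\log(2+\sigma)}.$$

**Proof.** See Appendix.

For linear submodels, $\mathcal G$ can be a grid of coefficient vectors. The numbers of candidates, paths, monomials and grid points are then polynomial in $N$.

## 5 Recovering the Submodels and the Switching Law

Let $\hat\mu$ come from either algorithm, and put $\varepsilon=W_1(\hat\mu,\mu_N)$. Take a compact family of tuples of at most $n$ functions, each $C_0$-Lipschitz, that contains the true model. Let $\hat f$ minimize the $\hat\mu$-integral of
$$\mathrm{res}_g(x,\varphi)=\min_j|x-g_j(\varphi)|$$
over this family.

**Corollary 1 (submodels).** *With $C_1=2(C_0+1)$, we have $N^{-1}\sum_k\mathrm{res}_{\hat f}(x_k,\varphi_k)\le C_1\varepsilon$. Moreover:*

- *a. If a fraction $\pi_i$ of the times have $\delta_k=i$ and $|\varphi_k-\varphi|\le t$, then*
$$\min_j|f_i(\varphi)-\hat f_j(\varphi)|\le2C_0t+C_1\varepsilon/\pi_i.$$
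- *b. For a linear family, $\min_j|\theta_i-\hat\theta_j|\le C_1\varepsilon/\mathcal E_i$, where*
$$\mathcal E_i=\min_{|v_1|=\dots=|v_n|=1}\ \frac1N\sum_{k:\,\delta_k=i}\min_j|v_j^\top\varphi_k|.$$

**Proof.** Each residual is $(C_0+1)$-Lipschitz, and $\mathrm{res}_f$ vanishes on the support of $\mu_N$. Comparing $\hat f$ with $f$ gives the first claim. For a and b, restrict the sum to the indicated times, at which $x_k=f_i(\varphi_k)$. ∎

Next, label each point $(x,\varphi)$ by an index minimizing $|x-\hat f_j(\varphi)|$. Let $\Phi(t)$ be the fraction of times with $\Delta_k\le t$.

**Corollary 2 (switching law).** *Suppose that, after relabeling, $\hat f$ has the true number of modes and $|\hat f_i-f_i|\le t$ on the unit cube. Put $b=\varepsilon/t+\Phi(2(C_0+2)t)$.*

- *a. The labeled $\hat\mu$ and the empirical distribution of $(x_k,\varphi_k,\delta_k)$ have a coupling with mean distance $\varepsilon$ under which the labels differ with probability at most $b$.*
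- *b. Suppose the mode is determined by an unknown partition $(X_i)$ of the regressor space. Let $\Psi(t)$ be the fraction of the $\varphi_k$ within distance $t$ of another region. One can construct from $\hat\mu$ a partition that misclassifies at most a fraction $2\Psi(t)+8b$ of the $\varphi_k$.*

**Proof.** Take an optimal coupling of $\hat\mu$ and $\mu_N$. A point within distance $t$ of $(x_k,\varphi_k)$ receives the label $\delta_k$ whenever $\Delta_k>2(C_0+2)t$. Markov's inequality gives a.

For b, consider $(1/t)$-Lipschitz functions $\chi_i\ge0$ with $\sum_i\chi_i\le1$. Choose them to maximize the $\hat\mu$-average of $\chi_{\rm label}(\varphi)$. By a, this average is always within $2b$ of $N^{-1}\sum_k\chi_{\delta_k}(\varphi_k)$. The choice $\chi_i=\min\{1,\operatorname{dist}(\cdot,X_i^c)/t\}$ makes the latter at least $1-\Psi(t)$. The maximizer therefore makes it at least $1-\Psi(t)-4b$. The rule $\arg\max_i\chi_i$ can err only where $\chi_{\delta_k}(\varphi_k)\le1/2$. ∎

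For $n$ distinct linear submodels with the $\mathcal E_i$ bounded below, Corollary 1.b permits $t=\sqrt\varepsilon$ once $\varepsilon$ is small. If $\Phi$ and $\Psi$ are bounded by powers of $t$, regions of arbitrary shape are then recovered with error bounded by a power of $\varepsilon$. Enlarging the regressor by a fixed number of lags gives the frequencies of mode words in the same way. This includes transition counts, with no Markov assumption.

## 6 Lower Bounds

Consider the known first-order system
$$x_k=\rho x_{k-1}+(1-\rho)\frac{\delta_k}{n-1}u_k,\qquad \delta_k\in\{0,\dots,n-1\}, \tag{6}$$
started at zero. It satisfies Assumption 1 with $C_0=2/\rho$. Let the noise be Gaussian. In this section $\sigma$ is its standard deviation, which differs from the earlier $\sigma$ by a constant factor.

**Theorem 3.** *The following hold for all sufficiently large $N$.*

- *a. For any $\sigma>0$, there is an input with $|u_k|\le1$ such that every estimator has, for some switching sequence,*
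$$\mathrm E\,W_1(\hat\mu,\mu_N)\ge\frac c{\sqrt{\log N}}\exp\Big(-\sqrt{\frac{\lambda\log N}{n-1}}\Big).$$
- *b. For $\sigma\ge6$, there is an input with $1/3\le|u_k|\le1$, so that Assumption 2 holds, such that every estimator has, for some switching sequence,*
$$\mathrm E\,W_1(\hat\mu,\mu_N)\ge\frac c{\log N}\,N^{-\lambda/((n-1)\log\sigma)}.$$

**Proof.** See Appendix.

Part a shows that the constant in the exponent of Theorem 1 is exact. It also shows that Assumption 2 cannot be dropped from Theorem 2. Both parts hold with known submodels, so the hidden switching alone causes the difficulty.

## 7 Concluding Remarks

The hybrid decoupling constraint gives access to the whole distribution of the noise-free regressors, far faster than general deconvolution permits. For linear submodels, we determined the minimax rate up to a factor of order $\sqrt{\log N}$. Transversality gives a polynomial rate, also for nonparametric submodels.

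The results assume known noise moments and no feedback from the noisy output. The algorithms are designed to attain the rates and have not been tested numerically. We have not determined the exact exponent in Theorem 2, nor the rate for Lipschitz submodels without Assumption 2.

## Appendix

### A.1 Proof of Lemma 2

Each output occurs in the factors $\Pi_{j,k}$ of at most $p$ times $k$. Each product in (4) contains one such factor per time, except at one time where it may contain two. This gives the degree bound. The window length follows from (4).

**Operator bounds.** Let $K=K(p,q,C_0,\tau)\ge1$ bound $\|x_k-\theta_i^\top\varphi_k\|$ for all $\theta\in\Theta$. Define
$$B_l(t)=\prod_{j=0}^{l-1}(1+KC_0\rho^jt)^{n-1},\qquad B=B_\infty .$$
Then $B_l(t)B(\rho^lt)=B(t)$. Summing separately over the indices with $\rho^jt\ge1$ and $\rho^jt<1$ gives
$$\log B(t)\le\frac{n-1}{2\lambda}\log^2t+C\log t\qquad(t\ge2). \tag{7}$$

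Write $|G|_t$ for the supremum over $|\omega|\le t$ of either the polynomial norm of $G(\omega)$ or its modulus on the true trajectory. The next two inequalities hold in both senses.

A product of $j$ convex combinations of the $A_i$ is a convex combination of products, so it has norm at most $C_0\rho^j$. Also, $\sum_{j<n}y^j/j!\le(1+y)^{n-1}$ for $y\ge0$. Expanding the composition therefore gives
$$|\mathcal T_k^{(l)}G|_t\le B_l(t)\,|G|_{C_0\rho^lt},\qquad |\mathcal R_kG|_t\le t^n\,|\Pi_{n,k}|\,|G|_{(C_0+2)t}. \tag{8}$$
We always have $|\Pi_{n,k}|\le K^n$. If $\theta$ is within $1/N$ of the truth, then $|\Pi_{n,k}|\le C/N$ on the trajectory.

Put $C'=C_0(C_0+2)$. By (8), $|Q_k^\theta|_t\le B(t)$. Moreover,
$$B_l(t)B(C'\rho^lt)\le B(C't). \tag{9}$$
Applying (8) and (9) to (4) shows that $P_k^{\theta,\theta'}$ has polynomial norm at most $CD(1+t)^nB(C't)$ for $|\omega|\le t$.

**Approximation.** From now on, all bounds are on the true trajectory. Iterating (3) gives
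$$e_k=\mathcal T_k^{(D)}e_{k-D}+\sum_{l=0}^{D-1}\mathcal T_k^{(l)}\mathcal R_{k-l}e_{k-l}. \tag{10}$$
Since $|e_{k-D}-1|_t\le\sqrt p\,t$ and $\rho^D\le1/N$, we have
$$|\mathcal T_k^{(D)}(e_{k-D}-1)|_t\le CtB(t)/N. \tag{11}$$

Suppose first that $\theta$ is within $1/N$ of the truth. Then (8), (10) and (11) give
$$|e_k-Q_k^\theta|_t\le CD(1+t)^nB(t)/N. \tag{12}$$
By (8) and (9), the sum in (4) is at most $CD(1+t)^nB(C't)/N$.

Suppose instead that $\theta'$ is within $1/N$ of the truth. Subtracting (4) from (10) gives
$$e_k-P_k^{\theta,\theta'}=\mathcal T_k^{(D)}(e_{k-D}-1)+\sum_{l=0}^{D-1}\mathcal T_k^{(l)}\mathcal R_{k-l}\big(e_{k-l}-Q_{k-l}^{\theta'}\big).$$
Apply (11), then (12) for $\theta'$, and then (8) and (9).

In both cases the error is at most $CD^2(1+t)^{2n}B(C't)/N$. Taking $t=\sqrt p\,\Omega$ and using (7) completes the proof. ∎

### A.2 Proof of Theorem 1

Let $\theta^\circ\in\Theta_N$ be within $1/N$ of the truth. Let $\xi$ be the largest difference between $Y(\theta,\theta',\omega,\zeta)$ and the corresponding Fourier coefficient of $\mu_N$, over all entries with $\theta=\theta^\circ$ or $\theta'=\theta^\circ$. There are at most $N^C$ entries, and $O(\log N)$ initial times are omitted. Lemmas 1 and 2 give
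$$\mathrm E\,\xi\le CS\log^2N/\sqrt N .$$

The pair $(\theta^\circ,\mu_N)$ has objective value at most $\xi$ in Step 2, so the minimizer does too. Taking $\theta'=\theta^\circ$ shows that the Fourier coefficients of $\hat\mu$ and $\mu_N$ differ by at most $2\xi$ on the frequency grid.

A 1-Lipschitz function on $[-1,1]^{p+q}$ vanishing at the origin extends by reflection to a 4-periodic 1-Lipschitz function. By Jackson's theorem, it is within $C/\Omega$ of a trigonometric polynomial with frequencies in the grid. The coefficients of this polynomial are bounded by $C$. Hence
$$W_1(\hat\mu,\mu_N)\le C/\Omega+C\Omega^{p+q}\xi .$$

With our choice of $\Omega$,
$$\frac{n-1}{2\lambda}\log^2\Omega=\frac12\log N-C_*\sqrt{\frac{(n-1)\log N}\lambda}+\frac{(n-1)C_*^2}{2\lambda}.$$
All other contributions to $\log(\Omega^{p+q+1}S\log^2N)$ are at most $C\sqrt{\log N}$, with $C$ independent of $C_*$. For $C_*$ large and then $N$ large, $\Omega^{p+q}\,\mathrm E\,\xi\le1/\Omega$. Smaller $N$ are covered by increasing the constant. ∎

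### A.3 Proof of Lemma 3

We take $M$ large enough that $\kappa\le1$. In a step without forced reset, abbreviate $\Lambda=\Lambda(\hat\Delta)$ and $G=G(\hat\Delta)$. Since $h'\le1$,
$$\Lambda^4\le\kappa^{-4}G^{1/2}\le\kappa^{-4}(\rho h)^{-1/2}. \tag{13}$$

**Part a.** Each step has weights of bounded degree, and each output enters at most $p$ steps. This gives $m$.

For $i\ge1$, we have $\|w_i\|\le\tau^C\Lambda^2$, so $\|w_i\|/h'\le\tau^C/h$. By (13) and $\alpha\le1/2$,
$$\|w_\pm\|\le\tau^Ch^{-1/2-\alpha}\le\tau^C/h.$$
The reset weights have total norm at most $\tau^C$. Thus $\sum_{\rm paths}\|w\|/h$ grows by a factor of at most $\tau^C$ per step, which proves a.

**Part b.** Define $\operatorname{dist}(s,s')$ as the supremum of $\rho^{-l}|F(s)-F(s')|$ over all $l\ge0$ and all $l$-fold compositions $F$ in Assumption 1.b. This metric satisfies
$$|s-s'|\le\operatorname{dist}(s,s')\le C_0|s-s'|,$$
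and each $F_i(\cdot,u)$ contracts it by the factor $\rho$.

Assign to an observer state the potential
$$V=h^\alpha+K_1e^2/h,$$
where $e$ is the dist-distance from $z$ to the true state and $K_1\ge1$ is chosen below. After a reset, the weighted mean of $V$ is at most $\frac12+K_1C_0^2p/(m_0h_0)$. We choose $m_0$ last, so that this is at most 1.

Consider a step at time $k$ from $(z,h)$. Write $s=s_k$ and $\delta=\delta_k$, and put $d=\rho e+C_0\rho^{2L}$. Then
$$\operatorname{dist}(s,z^\delta)\le d,\qquad |\zeta_i-f_i(\varphi_k)|\le d\quad\text{for all }i. \tag{14}$$

*Step 1: a step without forced reset.* On $[-2,2]$ we have $|\ell_i'|\le\Lambda$, so
$$|\ell_i(s_1)-\mathbf 1_{i=\delta}|\le\Lambda|s-z^\delta|.$$
Also $0\le v_i\le1$ and $|s-z^i|^2v_i\le9p/M$. It follows that
$$\sqrt{w_\delta}\le1+3\Lambda\sqrt{p/M},\qquad w_i\operatorname{dist}(s,z^i)^2\le9pC_0^2\Lambda^2d^2/M\quad(i\ne\delta).$$
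Summing,
$$\sum_{i\ge1}w_i\operatorname{dist}(s,z^i)^2\le(1+\kappa\Lambda)^2d^2\le Gd^2. \tag{15}$$

Since $|s-z^\delta|\le\min(d,3\sqrt p)$,
$$|w_0|\le(1-v_\delta)+|1-\ell_\delta^2|+\sum_{i\ne\delta}\ell_i^2\le C\Lambda^2d .$$
Together with (13), this gives
$$2(w_++w_-)=t+w_0^2/t\le t+Cd^2/h. \tag{16}$$
We also have $\sum_{i\ge1}w_i\le1+|w_0|\le1+w_++w_-$.

Let $V^+$ be the sum of the new potentials, weighted without signs. Put $\bar h=h'$ for a step without forced reset, and $\bar h=1$ otherwise. Equations (15) and (16) and the reset bound give, in both cases,
$$V^+\le\bar h^\alpha+t+(C+K_1/\rho)\,d^2/h, \tag{17}$$
where $C$ does not depend on $K_1$ or $m_0$.

*Step 2: comparison with the true gap.* Let $G_k=G(\Delta_k/2)$. We claim that
$$\bar h^\alpha\le(\rho G_kh)^\alpha+Cd^2/h. \tag{18}$$
This is immediate if $\rho G_kh\ge1$, so assume $\rho G_kh<1$.

If $d\le\Delta_k/4$, then (14) gives $|\zeta_i|\le2$ and $\hat\Delta\ge\Delta_k/2$. There is no forced reset, and $\bar h\le\rho G_kh$.

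If $d>\Delta_k/4$, then $G_k\ge\kappa^2/\Delta_k^2$ gives $h<16d^2/(\rho\kappa^2)$. Thus $\bar h^\alpha\le1\le Cd^2/h$. This proves (18).

*Step 3: contraction.* Combining (17), (18) and the definition of $t$ gives
$$V^+\le\rho^{\alpha/2}G_k^\alpha h^\alpha+(C_2+K_1/\rho)\,d^2/h,$$
with $C_2$ independent of $K_1$ and $m_0$. We have $d^2\le\rho^{3/2}e^2+C\rho^{4L}$. Choose $K_1$ so large that
$$(C_2+K_1/\rho)\rho^{3/2}\le K_1\rho^{\alpha/2}.$$
Since $V\ge h\ge h_0\rho^L$, we have $\rho^{4L}/h\le C\rho^{2L}V$. Hence, for $L\ge L_0$,
$$V^+\le\rho^{\alpha/3}G_k^\alpha\,V.$$
The factor does not depend on the observer's path. Iterating from the initial reset yields
$$\mathcal C_k(g)\le\rho^{\alpha L/3}\prod_{j=k-L+1}^kG_j^\alpha. \tag{19}$$

*Step 4: expectation.* Since $8\alpha T=\beta/n\le1$,
$$G_j^{\alpha T}\le1+8(\kappa n)^{\beta/n}\Delta_j^{-\beta}.$$
Choose $M$, before $K_1$ and $m_0$, so large that $1+8K_0(\kappa n)^{\beta/n}\le\rho^{-\alpha/12}$. Split the product in (19) into residue classes modulo $T$. Apply Hölder's inequality across the classes, and Assumption 2 successively within each. The product has expectation at most $\rho^{-\alpha L/12}$, which proves b. ∎

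### A.4 Proof of Theorem 2

Assume $L\ge L_0$. Otherwise the claimed bound is trivial after increasing $C$.

Let $\xi$ be the largest estimation error in Steps 1 and 2, over all candidates and grid points. There are at most $C\rho^{-L(p+q)}$ grid points, and $\log|\mathcal G|\le C\rho^{-2L(p+q)}$. Lemmas 1 and 3.a give $\mathrm E\,\xi\le\tau^{CL}/\sqrt N$.

Let $g^\circ\in\mathcal G$ be as in Lemma 3.b, and write $\bar{\mathcal C}(g)=N^{-1}\sum_k\mathcal C_k(g)$. The choice of $\hat g$ gives $\bar{\mathcal C}(\hat g)\le\bar{\mathcal C}(g^\circ)+2\xi$. By (5), every $\psi$ in Step 3 satisfies
$$\Big|\int\psi\,d(\hat\nu-\mu_N)\Big|\le2\bar{\mathcal C}(g^\circ)+C\rho^{-L(p+q)}\xi+CL/N .$$
Since $\mu_N$ is a competitor in Step 3, $W_1(\hat\mu,\mu_N)$ is at most twice the right side. Therefore
$$\mathrm E\,W_1(\hat\mu,\mu_N)\le4\rho^{\alpha L/4}+\tau^{CL}/\sqrt N .$$
For $c_*$ small, the second term is at most $N^{-1/4}$. The first is at most $CN^{-c/\log\tau}$, and $\log\tau\le C\log(2+\sigma)$. ∎

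### A.5 Proof of Theorem 3

**Construction.** Fix an integer $I\ge1$ with $\pi(n-1)\rho^{I+1}\le1-\rho$. Divide time into blocks of $L$ active steps followed by $I$ idle steps.

During idle steps the mode is $0$. The input is $-1$ at the first idle step and $1$ at the others. In a final incomplete block, use mode $0$ and input $1$.

If $k$ is the last active time of a block, set
$$u_{k-j}=o_j\rho^{L-1-j},\qquad 0\le j<L,$$
where the $o_j$ are odd positive integers. For part a, take $o_j=1$. For part b, take the largest odd $o_j$ with $u_{k-j}\le1$, which gives $u_{k-j}\ge1/3$.

Under $\mathrm P_0$, the active modes are independent $\mathrm{Bin}(n-1,\frac12)$ variables. Under $\mathrm P_+$, condition their sum in each block to be even. Under $\mathrm P_-$, condition it to be odd.

**Separation.** Let $\omega=\pi(n-1)\rho^{1-L}/(1-\rho)$. At the last active time $k$,
$$\omega x_k=\omega\rho^Lx_{k-L}+\pi\sum_{j<L}o_j\delta_{k-j}.$$
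Since $0\le x_{k-L}\le\rho^I$, the first term lies in $[0,1]$. Thus $\pm\cos(\omega x_k)\ge1/2$ surely under $\mathrm P_\pm$.

The function $\psi(s,u)=\cos(\omega s_2)\max(0,-u)$ is $(\omega+1)$-Lipschitz. Along the trajectory, it is nonzero only at first idle steps. For $N\ge L+I$, it follows that
$$\pm\int\psi\,d\mu_N\ge\frac1{4(L+I)}\qquad\text{under }\mathrm P_\pm. \tag{20}$$

**Indistinguishability.** Outputs before time 1 are pure noise and can be discarded. The invertible transformation $y_k\mapsto y_k-\rho y_{k-1}$, with $y_0$ set to zero, produces noise with covariance at least $\sigma^2(1-\rho)^2$ times the identity. The data can therefore be simulated from
$$Z_k=t_k\delta_k+\xi_k,\qquad t_k=\frac{u_k}{(n-1)\sigma},$$
where the $\xi_k$ are independent standard normal variables.

In one block, the likelihood ratio of $\mathrm P_\pm$ to $\mathrm P_0$ is $1\pm\prod_ka_k$, where the product is over active times and $a_k=\mathrm E_0[(-1)^{\delta_k}\mid Z_k]$. Put $b_i=2^{1-n}\binom{n-1}i$. The density of $Z_k$ is at least $2^{1-n}$ times the standard normal density, so
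$$\mathrm E_0a_k^2\le2^{n-1}\sum_{i,j}(-1)^{i+j}b_ib_je^{ijt_k^2}=2^{n-1}\sum_{r\ge0}\frac{t_k^{2r}}{r!}\Big(\sum_i(-1)^ib_i\,i^r\Big)^2 .$$
The inner sum vanishes for $r<n-1$, and its modulus is at most $(n-1)^r$. The $\chi^2$ divergence of one block therefore satisfies
$$\chi^2\le\prod_{k\text{ active}}2^{n-1}e^{1/\sigma^2}(u_k/\sigma)^{2(n-1)}. \tag{21}$$

Suppose $\chi^2\le1/(8N)$. The blocks of $Z$ are independent, so the total variation distance between the data laws under $\mathrm P_+$ and $\mathrm P_-$ is at most $\sqrt{e^{1/8}-1}<1/2$. The sign of $\int\psi\,d\hat\mu$ is then wrong with probability at least $1/4$ under one of the two laws. By (20), the risk under that law is at least
$$\frac1{16(L+I)(\omega+1)}\ge\frac{c\rho^L}L .$$
Each law is a mixture of deterministic switching sequences, so one such sequence has at least this risk.

**Choice of $L$.** In part a, (21) gives
$$\log\chi^2\le-(n-1)\lambda L(L-1)+CL,$$
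so $L=\sqrt{\log N/((n-1)\lambda)}+O(1)$ suffices.

In part b, (21) gives $\chi^2\le\sigma^{-(n-1)L}$ for $\sigma\ge6$, so $L=\lceil\log(8N)/((n-1)\log\sigma)\rceil$ suffices.

Substituting these values into $c\rho^L/L$ proves both claims. ∎
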